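\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hk}{\mathcal{H}_\kappa}
\newcommand{\Ds}{\operatorname{D}^*}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Errors as Signed Measures: A Short Convergence Proof\\ for Bandit Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem for bandit importance sampling (BIS) due to Matsubara, Duncan, Cotter and Zygalakis.
The theorem bounds the maximum mean discrepancy between a target density and $N$ weighted points, chosen by any rule from $M+N$ proposals, in terms of the star discrepancy of the proposals and the fraction $M/(M+N)$.
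Our proof consists of one identity between measures and one consequence of the fundamental theorem of calculus, which is applied once to the density and once to the kernel.
No test function is differentiated, and no denominator is bounded from below.
The constants are explicit and no longer involve the minimum of the target density.
The same identity yields the concentration bound for independent proposals.
\end{abstract}

\section{Introduction} \label{sec:introduction}

When each evaluation of a posterior density requires a long simulation or a large matrix factorization, it matters where the evaluations are spent.
Bandit importance sampling \citep[BIS;][]{Matsubara2025} keeps a pool of $M$ candidate points, evaluates the density at the one that looks most promising, and replaces that candidate with a fresh proposal.
After $N$ rounds, it returns the evaluated points with self-normalized importance weights.

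The main theorem of \citet[Theorem~1]{Matsubara2025} says that the rule for choosing candidates cannot spoil convergence.
For a uniform proposal density and any rule, the error in maximum mean discrepancy (MMD) is at most $C_1 \Ds + C_2 M/(M+N)$, where $\Ds$ is the star discrepancy of the proposals.
The original proof works with one test function at a time and passes through five lemmas.
It splits a difference of ratios into four terms, transfers the Koksma--Hlawka inequality to the parameter domain, invokes a differentiability theorem for functions in a reproducing kernel Hilbert space (RKHS), and estimates a Hardy--Krause variation by the Leibniz rule.

\paragraph*{Contribution}
We work with the error as a signed measure, which shortens the argument in two places.
First, self-normalization and point selection are dealt with together by a single linear identity.
Second, the remaining analysis reduces to one fact: multiplying a signed measure by a smooth function enlarges its discrepancy by at most a constant factor.
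Importance weighting is such a multiplication, and so is the passage to the squared MMD, where the multiplier is the kernel itself.
We prove this fact directly, so the Koksma--Hlawka inequality is not taken as an input, and the RKHS differentiability theorem and the Leibniz rule are not needed at all.
The ingredients are classical, and the closest earlier argument is that of \citet{Dick2019}; see Section~\ref{sec:related}.

\paragraph*{Scope}
We cover every dimension, proposal sequence, selection criterion and kernel admitted by the original theorem, with constants that do not depend on the kernel.
The smoothness assumption on the target is read as the original proof reads it, namely as including the mixed derivatives of lower order.
An example shows that the theorem is false if these are left out.

\paragraph*{Structure}
Section~\ref{sec:background} describes the algorithm, and Section~\ref{sec:theory} states the results.
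Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes.
The whole proof of the main theorem is in Supplements~\ref{apx:preliminary} and~\ref{apx:main}.

\section{Background} \label{sec:background}

This section fixes the setting and recalls the algorithm of \citet{Matsubara2025}.

\paragraph*{Setup:}
The domain is a box $\Theta = [a,b] = \prod_{i=1}^d [a_i,b_i]$ of positive volume.
The target density $p = q/Z$ and the proposal density $u$ are positive on $\Theta$, and each is identified with the probability measure it defines.
For a pool size $M \ge 1$ and a sample size $N \ge 1$, put
\[
K := M+N, \qquad r := p/u, \qquad W := \sup_{\Theta} r .
\]

BIS takes a proposal sequence $\theta_1,\dots,\theta_K \in \Theta$, whose terms are distinguished by their indices, and starts from the pool $S_1 = \{\theta_1,\dots,\theta_M\}$.
In round $n = 1,\dots,N$, it picks a maximizer $\theta_n^*$ of a criterion $U_n$ over $S_n$ and sets $S_{n+1} = (S_n \setminus \{\theta_n^*\}) \cup \{\theta_{M+n}\}$.
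With $\Delta_\theta$ denoting the unit mass at $\theta$, the output is the probability measure
\[
\delta_N := \frac{\sum_{n=1}^N r(\theta_n^*)\, \Delta_{\theta_n^*}}{\sum_{n=1}^N r(\theta_n^*)} ,
\]
in which the unknown constant $Z$ cancels.
We use only one property of the procedure: the $K$ proposals are partitioned into the $N$ selected points and the $M$ points of the final pool $S_{N+1}$.

\section{Convergence Guarantee} \label{sec:theory}

We first define the error metric, and then state the bounds for uniform and for general proposal densities.
Their proofs are in Supplement~\ref{apx:proof}.

\subsection{Metric of Convergence}

Let $\kappa$ be a kernel on $\Theta$ with RKHS $\Hk$.
All kernels are symmetric and positive semidefinite, and the following condition is in force throughout.

\vspace{5pt}
\noindent
\textbf{Kernel Condition:}
We have $\kappa(x,y) = \prod_{i=1}^d \kappa_i(x_i,y_i)$, where each $\kappa_i$ is a kernel on $[a_i,b_i]$ whose derivative $\partial_s \partial_t \kappa_i(s,t)$ exists, with $|\kappa_i| \le 1$ and $|\partial_s \partial_t \kappa_i| \le 1$.
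\vspace{5pt}

This is the condition of \citet{Matsubara2025} without integral strict positive definiteness, which we do not need.
For a finite signed measure $\sigma$ on $\Theta$, define the seminorm
\begin{equation} \label{eq:mmd}
\|\sigma\|_\kappa := \sup_{\|f\|_{\Hk} \le 1} \Big| \int_\Theta f \, d\sigma \Big| = \Big( \int_{\Theta \times \Theta} \kappa \; d(\sigma \otimes \sigma) \Big)^{1/2} .
\end{equation}
The second expression is the usual one \citep{Gretton2012}: the functional $f \mapsto \int f \, d\sigma$ has Riesz representer $h(x) = \int \kappa(x,\cdot) \, d\sigma$, and $\|h\|_{\Hk}^2 = \int h \, d\sigma$.
The MMD between the target and the output is $d(p,\delta_N) := \|p - \delta_N\|_\kappa$.

\subsection{Deterministic Rate in Uniform Case}

For $\alpha \in \{0,1\}^d$, write $\partial^\alpha = \partial_1^{\alpha_1} \cdots \partial_d^{\alpha_d}$, with one-sided derivatives at the boundary.
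For a finite signed measure $\sigma$, and a function $g$ that has all these derivatives, set
\begin{equation} \label{eq:norms}
\|\sigma\|_* := \sup_{t \in \Theta} \big| \sigma([a,t]) \big|, \qquad
\|g\|_\mix := \max_{\alpha} \sup_{\Theta} |\partial^\alpha g|, \qquad
A := \prod_{i=1}^d (1 + b_i - a_i) .
\end{equation}
Let $u_K := K^{-1} \sum_{n=1}^K \Delta_{\theta_n}$.
When $u$ is uniform, $\|u - u_K\|_*$ is the star discrepancy $\Ds(\{\theta_n\}_{n=1}^K)$.

\begin{theorem}[\citealp{Matsubara2025}, with explicit constants] \label{thm:main}
Let $u$ be uniform and let $\|p\|_\mix < \infty$.
Then, for every proposal sequence and every selection criterion,
\[
d(p,\delta_N) \le C_1 \Ds\big(\{\theta_n\}_{n=1}^{M+N}\big) + C_2 \frac{M}{M+N},
\]
where $C_1 = A(A+1) \|p/u\|_\mix$ and $C_2 = 2 \sup_\Theta (p/u)$.
\end{theorem}

Both constants are determined by $p$ and $u$.
The original proof gives $C_2 = 2 \max p / \min p$, which is never smaller than ours because $\min p \le u$.
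For the Gaussian benchmark of \citet[Section~6.1]{Matsubara2025}, that value is $2e^{320}$, while ours is about $316$.
We claim no improvement in $C_1$.

\begin{corollary} \label{col:halton}
In Theorem~\ref{thm:main}, fix $M$ and let the proposals be the Halton sequence scaled to $\Theta$.
As $N \to \infty$, we have $d(p,\delta_N) = O((\log N)^d/N)$, and $\delta_N$ converges weakly to $p$.
\end{corollary}

\begin{remark}[Smoothness of the Target]
\citet{Matsubara2025} phrase their assumption as uniform continuity of $\partial_1 \cdots \partial_d p$.
Their proof takes this to mean that every $\partial^\alpha p$ is uniformly continuous, and hence bounded.
Theorem~\ref{thm:main} asks only for the boundedness.
No proof can manage with a condition on the top derivative alone, by the next proposition, which plays no part in the proof of the theorem.
\end{remark}

\begin{proposition} \label{prop:example}
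On $[0,1]^2$, there are a positive differentiable density $p$ with $\partial_1 \partial_2 p = \partial_2 \partial_1 p = 0$ and an integrally strictly positive definite kernel satisfying the kernel condition, for which the inequality of Theorem~\ref{thm:main} fails for every choice of finite constants $C_1$ and $C_2$.
\end{proposition}

\subsection{Concentration Rate in General Case}

The identity behind Theorem~\ref{thm:main} also gives Theorem~2 of \citet{Matsubara2025}.
As in their proof, the ratio $p/u$ is taken to be bounded, and no smoothness is required.

\begin{theorem} \label{thm:iid}
Let $W < \infty$, let $\theta_1,\dots,\theta_{M+N}$ be drawn independently from $u$, and let $0 < \epsilon < 1$.
With probability at least $1-\epsilon$, simultaneously for all selection criteria,
\[
d(p,\delta_N) \le \frac{2\sqrt{W} + 3W \sqrt{\log(1/\epsilon)/2}}{\sqrt{M+N}} + 2W \frac{M}{M+N} .
\]
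\end{theorem}

\section{Related Work} \label{sec:related}

The only earlier proof of Theorem~\ref{thm:main} that we know of is the one by \citet{Matsubara2025}.
The partition of the proposals into selected points and a final pool is their observation.

\citet{Dick2019} analyzed quasi-Monte Carlo importance sampling without selection, which is the case $M=0$.
They bound the integration error by the discrepancy of the weighted points, and then bound that by the ordinary star discrepancy.
We follow this two-stage plan.
Their second stage restricts the points to each anchored box, rescales the box, and estimates the discrepancy of the rescaled points.
To reach Theorem~\ref{thm:main} from their result, one would also need an estimate for the pool and derivative bounds for RKHS functions.
In our proof, both stages are instances of Lemma~\ref{lem:mult}, and no rescaling occurs.

Lemma~\ref{lem:mult} is a form of the Koksma--Hlawka inequality, and we do not claim it as new.
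Its proof is the integration by parts of \citet{Hlawka1961} and \citet{Zaremba1968}, and the expansion it starts from appears as equation~(6) of \citet{Dick2019}.
Versions for general measures are given by \citet{Brandolini2013}, who also integrate over subsets, and by \citet{Aistleitner2015}.
In the theory of nonabsolute integration, $\|\cdot\|_*$ is the Alexiewicz norm, and functions of bounded Hardy--Krause variation are known to be multipliers for it \citep{Talvila2020}.

Quasi-Monte Carlo rates for the MMD were obtained by \citet{Niu2023}.
Like \citet{Matsubara2025}, who use \citet[Corollary~4.36]{Steinwart2008}, they argue through the smoothness of the functions in $\Hk$.
That corollary assumes continuous derivatives of the kernel.
Lemma~\ref{lem:kernel} needs only the bounded derivatives that the kernel condition provides.

Finally, removing a self-normalizing denominator by comparing total masses is a standard step for importance sampling \citep[e.g.][]{Agapiou2017}.
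\citet{Matsubara2025} take this step for the full set of proposals, and then compare the resulting estimator with $\delta_N$.
We take it for $\delta_N$ directly, so the intermediate estimator never appears.

\section{Conclusion} \label{sec:conclusion}

The convergence of BIS follows from one identity and two uses of an elementary lemma.
The proof also shows how the selection criterion enters the error bound.
The term $C_2 M/(M+N)$ can be replaced by $2K^{-1} \sum_{\theta \in S_{N+1}} r(\theta)$, which is twice the importance weight left in the pool.
Estimating this weight for a specific bandit strategy would be a natural way to quantify what the strategy gains.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\bigskip
\begin{center}
\LARGE \textbf{Supplementary Material}
\end{center}

Supplement~\ref{apx:preliminary} proves the multiplication lemma and applies it to the kernel.
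Supplement~\ref{apx:proof} proves the results of Section~\ref{sec:theory} in the order stated.

\paragraph*{Notations}
The order $x \le s$ and the minimum $s \wedge t$ are taken coordinatewise.
For a function $g$ and a signed measure $\sigma$, the product $g\sigma$ is the signed measure $B \mapsto \int_B g \, d\sigma$.
The definitions in \eqref{eq:norms} make sense on any box.
On $\Theta \times \Theta$, the constant $A$ becomes $A^2$.

\section{Preliminary Lemmas} \label{apx:preliminary}

\begin{lemma} \label{lem:mult}
On any box $[a,b]$, if $\|g\|_\mix < \infty$ and $\sigma$ is a finite signed measure, then
\[
\|g\sigma\|_* \le A \, \|g\|_\mix \, \|\sigma\|_* .
\]
\end{lemma}

\begin{proof}
A function $h$ on $[a_i,b_i]$ with bounded derivative satisfies $h(x) = h(b_i) - \int_x^{b_i} h'(s) \, ds$.
Using this in each coordinate, from the last to the first, gives\footnote{The function $g$ is Lipschitz, and each $\partial^\alpha g$ is Borel as an iterated limit of difference quotients, so Fubini's theorem applies throughout. If $g$ is continuous on the box and its derivatives are given only in the interior, apply the lemma to $g(c + \tau(x-c))$, where $c$ is the center of the box, and let $\tau \uparrow 1$.}
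\[
g(x) = \sum_{\alpha} (-1)^{|\alpha|} \int \ind\{x \le s\} \, \partial^\alpha g(s) \, d\lambda_\alpha(s) ,
\]
where $\lambda_\alpha$ is the product measure whose $i$-th factor is Lebesgue measure on $[a_i,b_i]$ if $\alpha_i = 1$ and the unit mass at $b_i$ if $\alpha_i = 0$.
Integrating over $x \in [a,t]$ against $\sigma$, we get
\[
(g\sigma)([a,t]) = \sum_{\alpha} (-1)^{|\alpha|} \int \sigma([a, s \wedge t]) \, \partial^\alpha g(s) \, d\lambda_\alpha(s) .
\]
Each integrand is at most $\|\sigma\|_* \|g\|_\mix$ in absolute value, and the masses of the $\lambda_\alpha$ add up to $A$.
\end{proof}

\begin{lemma} \label{lem:kernel}
Every finite signed measure $\sigma$ on $\Theta$ satisfies $\|\sigma\|_\kappa \le A \|\sigma\|_*$.
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality for $\kappa_i$, followed by the mean value theorem in each argument, gives
\[
|\kappa_i(s,y) - \kappa_i(t,y)|^2 \le \kappa_i(y,y) \big( \kappa_i(s,s) - \kappa_i(s,t) - \kappa_i(t,s) + \kappa_i(t,t) \big) \le (s-t)^2 .
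\]
So the two first derivatives of $\kappa_i$, which exist by the kernel condition and symmetry, are bounded by $1$, as are $\kappa_i$ and $\partial_s \partial_t \kappa_i$.
Taking the product over $i$ shows that $\|\kappa\|_\mix \le 1$ on the box $\Theta \times \Theta$.
An anchored box in $\Theta \times \Theta$ is a product of two anchored boxes in $\Theta$, so \eqref{eq:mmd} and Lemma~\ref{lem:mult} give
\[
\|\sigma\|_\kappa^2 \le \| \kappa \, (\sigma \otimes \sigma) \|_* \le A^2 \|\sigma \otimes \sigma\|_* = A^2 \|\sigma\|_*^2 . \qedhere
\]
\end{proof}

\section{Proofs} \label{apx:proof}

\subsection{Proof of Theorem~\ref{thm:main}} \label{apx:main}

\begin{proof}
Define the error of the weighted proposals and the weighted final pool by
\[
\eta := r\,(u - u_K) = p - r u_K, \qquad \rho := \frac{1}{K} \sum_{\theta \in S_{N+1}} r(\theta) \, \Delta_\theta .
\]
The proposals outside the final pool are exactly the selected points, so $r u_K - \rho$ is a multiple of $\delta_N$.
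Thus $p = \eta + \rho + c\,\delta_N$ for a scalar $c$, and comparing total masses gives $c = 1 - \eta(\Theta) - \rho(\Theta)$.
That is,
\begin{equation} \label{eq:identity}
p - \delta_N = \eta + \rho - \big( \eta(\Theta) + \rho(\Theta) \big) \, \delta_N .
\end{equation}
Since $|\kappa| \le 1$, \eqref{eq:mmd} gives $\|\delta_N\|_\kappa \le 1$ and $\|\rho\|_\kappa \le \rho(\Theta)$.
Hence
\begin{equation} \label{eq:basic}
d(p,\delta_N) \le \|\eta\|_\kappa + |\eta(\Theta)| + 2\rho(\Theta), \qquad \text{where} \quad \rho(\Theta) \le W M / K .
\end{equation}
By Lemma~\ref{lem:kernel} and then Lemma~\ref{lem:mult},
\[
\|\eta\|_\kappa + |\eta(\Theta)| \le (A+1) \|\eta\|_* \le A(A+1) \, \|r\|_\mix \, \|u - u_K\|_* = C_1 \Ds\big(\{\theta_n\}_{n=1}^K\big) . \qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{col:halton}}

\begin{proof}
The first $K$ Halton points have star discrepancy $O((\log K)^d/K)$ \citep[Theorem~3.6]{Niederreiter1992}, and scaling the coordinates does not change it.
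This gives the rate.
Taking $\|\cdot\|_*$ in \eqref{eq:identity} and using Lemma~\ref{lem:mult} gives $\|p - \delta_N\|_* \le 2\|\eta\|_* + 2WM/K \to 0$.
So the distribution functions converge, which implies weak convergence.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}

\begin{proof}
\textbf{The Density:}
For $j \ge 1$, let $h(x) = 4^{-j} \sin^2(16^j \pi x)$ on $I_j = [2^{-j-1}, 2^{-j}]$, and let $h = 0$ elsewhere on $[0,1]$.
Each piece vanishes together with its derivative at the ends of $I_j$, and $0 \le h(x) \le 4x^2$, so $h$ is differentiable everywhere.
Take $q(x,y) = 1 + h(x)$.
Both of its mixed second derivatives are zero.

\vspace{5pt}
\noindent
\textbf{The Kernel:}
Let $f(x) = \max(x - 1/2, 0)^2$, also viewed as a function of $(x,y)$, and let
\[
\kappa_1(s,t) = \kappa_2(s,t) = \tfrac13 \big( 1 + f(s) f(t) + e^{-(s-t)^2/2} \big) .
\]
The kernel condition holds because each of the three summands and its mixed derivative are bounded by $1$.
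Expanding the product writes $9\kappa$ as a sum of nine kernels.
One is the Gaussian kernel, which is integrally strictly positive definite \citep{Sriperumbudur2010}, so $\kappa$ is too.
Another is $f(x) f(x')$, so \eqref{eq:mmd} gives $3\, d(p,\delta_N) \ge |\int f \, d(\delta_N - p)|$.

\vspace{5pt}
\noindent
\textbf{The Error:}
Take $M = 1$, $K = 16^m$, and the Halton sequence in bases $2$ and $3$ started at the origin.
The first coordinates of the proposals form the grid $\{k/K : 0 \le k < K\}$, and any bound $C_1 \Ds + C_2/K$ is $O(m^2 16^{-m})$.
On this grid, the pieces of $h$ with $j \ge m$ vanish.
Those with $j < m$ are integrated exactly, because $\sum_{l=0}^{L-1} \sin^2(\pi l/L) = L/2$ for $L = 16^{m-j}$.
Therefore $Z_K := \int q \, du_K$ satisfies
\[
1 \le Z_K \le Z \le 2, \qquad Z - Z_K \ge \int_{I_m} h(x) \, dx = 8^{-m}/4 .
\]
We have $fq = f$ and $\int_0^1 f(x) \, dx = 1/24$, and omitting the single pool point changes each average by $O(1/K)$.
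Hence
\[
\int f \, d(\delta_N - p) = \frac{1/24 + O(1/K)}{Z_K + O(1/K)} - \frac{1}{24 Z} \ge \frac{8^{-m}}{384} - O(16^{-m}) ,
\]
which is not $O(m^2 16^{-m})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iid}}

\begin{proof}
The bound \eqref{eq:basic} used neither uniformity nor smoothness.
It remains to control $F := \|\eta\|_\kappa + |\eta(\Theta)|$, which does not depend on the selection criterion.
The measure $\eta$ is the average of the $K$ independent centered measures $p - r(\theta_n) \Delta_{\theta_n}$.
Cross terms vanish in expectation, so both $\E\|\eta\|_\kappa^2$ and $\E[\eta(\Theta)^2]$ are at most $K^{-1} \int r^2 \, du \le W/K$.
Thus $\E F \le 2\sqrt{W/K}$.

The inequality of \citet{McDiarmid1989} states that if a function of $K$ independent variables changes by at most $\gamma$ when any one variable is replaced, then it exceeds its mean by more than $\gamma \sqrt{K \log(1/\epsilon)/2}$ with probability at most $\epsilon$.
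Replacing one $\theta_n$ changes $\|\eta\|_\kappa$ by at most $2W/K$ and $|\eta(\Theta)|$ by at most $W/K$.
Applying the inequality to $F$ with $\gamma = 3W/K$ gives the stated bound.
\end{proof}

\end{document}
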